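# Algebraic Linearizations of Nearly Minimal Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every regular $r\times r$ integer matrix polynomial $h(z)$ of grade $g\ge1$, for instance one of the form $za(z)d_0b(z)+c_0$, has an integer strong linearization of dimension $N=rg$ and height at most $C(N,\varepsilon)\,\mathcal M(\det h)^{1/N+\varepsilon}$. Here $\mathcal M$ is the Mahler measure, $\varepsilon>0$ is arbitrary, and the proof does not make the constant effective. The pencil has determinant $\det h$ and a rational resolvent form. No pencil of this dimension and determinant has height below $\mathcal M(\det h)^{1/N}/(2\sqrt N)$. Allowing a larger dimension, we also show how to reach any prescribed height explicitly, with a dimension that is optimal in the worst case up to an absolute constant. This lets us glue integer triples of $a$ and $b$ into one for $adb+c$ without raising the height, for all integer matrix polynomials $c$ and $d$.

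## 1. Introduction

The polynomial eigenvalues of $h(z)\in\mathbb C[z]^{r\times r}$ are the zeros of $\det h(z)$, and $h$ is *regular* if this determinant is not identically zero. They are usually computed from a *linearization*: a pencil $L(z)=zD-A$, of some dimension $N$, that is unimodularly equivalent to $h(z)\oplus I_{N-r}$. If $h$ has *grade* $g$ (degree at most $g$), the linearization is *strong* when $zL(1/z)$ also linearizes $z^gh(1/z)$. The *height* of a matrix or matrix polynomial is the largest absolute value of a coefficient of an entry.

Chan, Corless, Gonzalez-Vega, Sendra and Sendra [1, Theorem 5] glue pencils for $a(z)$ and $b(z)$ into a pencil for $h(z)=za(z)d_0b(z)+c_0$ that satisfies
$$\det L(z)=\det h(z),\qquad XL(z)^{-1}Y=h(z)^{-1}\tag{1}$$
for constant matrices $X$ and $Y$. The attraction of this *algebraic linearization* is that its height can be far below that of $h$. But $h$ must have the special form, large entries of $c_0$ and $d_0$ pass into the pencil, and the pencil need not be strong (Section 5).

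How small the height can be has been asked explicitly. Chan and Corless [2] list minimal height linearizations as an open question. Abrams, Landau, Pommersheim and Srivastava [3, Section 6, Question 5] ask the same for a matrix with a given characteristic polynomial.

Our main result, Theorem 5, determines the exponent of the minimal height in every fixed dimension. It applies to every regular integer $h$ of grade $g$, keeps both identities in (1) with rational $X$ and $Y$, and gives a strong linearization of dimension $N=rg$. The height is at most $C(N,\varepsilon)\mathcal M(\det h)^{1/N+\varepsilon}$, which is optimal for each individual $h$ apart from the constant and the $\varepsilon$. For fixed $a,b,d_0$ and a constant term $c_0$ of height $T$, the height of order $T$ in [1] becomes $O(T^{1/g+\varepsilon})$.

Theorem 5 is an existence theorem, and its constant is ineffective. Theorem 2 is an explicit counterpart with absolute constants. It prescribes the height, retains the pencils of $a$ and $b$ as blocks, and pays with extra dimensions.

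Work since [1] has supplied triples in many bases [4] and explicit unimodular equivalences [5]. Our Lemmas 1 and 2 and Theorem 1 are routine uses of system matrices [6] and matricial coupling [7]. The closest precursor of Theorem 2 is [3], where digits stored in a corner block produce a special family of scalar characteristic polynomials. We combine that idea with baby steps and giant steps [8], and with small matrices having very large inverses, in the spirit of Alon and Vu [9]. Related constructions for integer determinants are due to Shah [10] and to Shitov (as described in [11]).

The correspondence between ideal classes and integer matrices or pencils is due to Latimer and MacDuffee [12] and to Wood [13]. Comparing the number of small ideals with the class number, as we do in Lemma 5, is also an established method; see [14] and [15].

## 2. The Basic Idea

The Mahler measure of a nonzero polynomial $f=f_n\prod_i(z-\alpha_i)$ is
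$$\mathcal M(f)=|f_n|\prod_i\max(1,|\alpha_i|)=\exp\int_0^1\log|f(e^{2\pi it})|\,dt .$$
It is multiplicative, and it is at least $1$ for integer $f$. If an $N\times N$ pencil has height at most $\eta$, its rows have length at most $2\eta\sqrt N$ on $|z|=1$. For a regular pencil, Hadamard's inequality therefore gives
$$\mathcal M(\det L)\le(2\eta\sqrt N)^N.\tag{2}$$
Our aim is to come close to equality.

Take $a=b=z$, $d_0=1$ and $c_0=-1289$, so that $h=z^3-1289$. The glued matrix of [1] is on the left:
$$\begin{bmatrix}0&0&1289\\-1&0&0\\0&-1&0\end{bmatrix},\qquad A_0=\begin{bmatrix}0&9&-1\\-1&0&11\\13&2&0\end{bmatrix}.$$
The matrix $A_0$ has trace $0$, its principal minors of order two sum to $9+13-22=0$, and its determinant is $1287+2$. So it has the same characteristic polynomial, with height $13$, close to $1289^{1/3}\approx10.9$. Both matrices describe multiplication by a root on a lattice in $\mathbb Q(\sqrt[3]{1289})$. The entries can be made small when the lattice has no unusually short vector, and we will show that most ideal lattices have none.

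Reducible polynomials need a second idea, because a factor of large height must share its size with the others. For $z(z-10007)$, filling the corner and changing the basis gives
$$\begin{bmatrix}z-10007&100\\0&z\end{bmatrix}\begin{bmatrix}1&1\\100&101\end{bmatrix}=\begin{bmatrix}z-7&z+93\\100z&101z\end{bmatrix}.$$
The height has dropped from the maximum of the two heights to about their geometric mean. These two ideas become Theorems 4 and 3, respectively.

## 3. The Main Theorems

We first put (1) in a form that also makes sense for singular matrix polynomials.

**Definition 1.** Let $L\in\mathbb C[z]^{N\times N}$, $X\in\mathbb C^{r\times N}$ and $Y\in\mathbb C^{N\times r}$. Then $(X,L,Y)$ *represents* $p\in\mathbb C[z]^{r\times r}$ if
$$\widehat L=\begin{bmatrix}L&-Y\\X&0\end{bmatrix}\quad\text{satisfies}\quad\det\widehat L=1,\qquad\widehat L^{-1}=\begin{bmatrix}*&v\\-u&p\end{bmatrix}$$
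for some matrix polynomials $u,v$. If $L$ is a pencil, we call $(X,L,Y)$ a *triple* for $p$, of dimension $N$. The height of a triple is the largest height of its three members.

Multiplying $\widehat L$ by its inverse on either side shows that
$$Lv=Yp,\qquad Xv=I,\qquad uY=I.\tag{3}$$

**Lemma 1.** *If $(X,L,Y)$ represents $p$, then $\det L=\det p$, and $L$ is unimodularly equivalent to $p\oplus I_{N-r}$. For regular $p$, it represents $p$ if and only if $\det L=\det p$ and $XL^{-1}Y=p^{-1}$.*

*Proof.* The identity
$$\begin{bmatrix}L&-Y\\0&I\end{bmatrix}\widehat L^{-1}=\begin{bmatrix}I&0\\-u&p\end{bmatrix}$$
shows that $\det L=\det p$ and that $L\oplus I_r$ is equivalent to $I_N\oplus p$. Since $N\ge r$ by (3), comparing Smith forms gives the first claim. For regular $p$, (3) gives $XL^{-1}Y=Xvp^{-1}=p^{-1}$.

Conversely, suppose the two identities hold. The Schur complement of $L$ in $\widehat L$ is then $p^{-1}$. Hence $\det\widehat L=1$, and the lower right block of $\widehat L^{-1}$ is $p$. ∎

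For example, $\sum_{j=0}^sc_jz^j$ is represented by
$$X=\begin{bmatrix}I&0&\cdots&0\end{bmatrix},\qquad\mathcal F=\begin{bmatrix}zI&-I&&\\&\ddots&\ddots&\\&&zI&-I\\c_0&\cdots&c_{s-1}&c_s\end{bmatrix},\qquad Y=\begin{bmatrix}0\\\vdots\\0\\I\end{bmatrix},\tag{4}$$
even when the $c_j$ are polynomials in $z$. Indeed, moving the last block row of $\widehat{\mathcal F}$ to the top makes it triangular, so $\det\widehat{\mathcal F}=(-1)^{(r^2+r)(s+1)}=1$. The last block column of its inverse has the blocks $I,zI,\dots,z^sI,\sum_jc_jz^j$.

**Lemma 2.** *Suppose $(X,L,Y)$ represents $p$, and $L=L_0+FK^{-1}E$ for matrix polynomials with $\det K=1$. Then $p$ is also represented by*
$$\begin{bmatrix}X&0\end{bmatrix},\qquad\begin{bmatrix}L_0&F\\-E&K\end{bmatrix},\qquad\begin{bmatrix}Y\\0\end{bmatrix}.$$

*Proof.* The Schur complement of $K$ in the new bordered matrix is $\widehat L$. So the new bordered matrix has determinant $1$, and $\widehat L^{-1}$ is the corresponding submatrix of its inverse. ∎

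Theorem 1 is the gluing rule. The case of regular $a,b,h$ with $d=zd_0$ and $c=c_0$ is [1, Theorem 5].

**Theorem 1.** *Let $(X_a,L_a,Y_a)$ and $(X_b,L_b,Y_b)$ represent $a$ and $b$, and let $c,d\in\mathbb C[z]^{r\times r}$. Then $h=adb+c$ is represented by*
$$X_h=\begin{bmatrix}0&0&X_b\end{bmatrix},\qquad L_h=\begin{bmatrix}L_a&0&Y_acX_b\\X_a&d&0\\0&Y_b&L_b\end{bmatrix},\qquad Y_h=\begin{bmatrix}Y_a\\0\\0\end{bmatrix}.$$

*Proof.* Exchange the second and fourth block columns of $\widehat L_h$, and negate the new fourth one. This preserves the determinant and produces
$$\begin{bmatrix}\widehat L_a&\Omega\\0&\widehat L_b\end{bmatrix},\qquad\Omega=(Y_acX_b)\oplus(-d).$$
Thus $\det\widehat L_h=1$. The lower right block of $\widehat L_h^{-1}$ is that of $-\widehat L_a^{-1}\Omega\widehat L_b^{-1}$. By (3), it equals $u_aY_acX_bv_b+adb=c+adb$. ∎

We next remove the large entries of $c$ and $d$. Fix integers $1\le\eta\le T$ and put
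$$\beta=\eta+1,\qquad\ell=\log_\beta(T+1)\ge1.$$

**Lemma 3.** *Let $m\le n$, and let $G$ be an integer $n\times m$ or $m\times n$ matrix of height at most $T$. Then $G=FK^{-1}E$ for integer matrices $F,K,E$ of height at most $\eta$, where $\det K=1$ and $K$ has dimension at most*
$$17\sqrt{mn\ell}+\frac{4m\ell}{1+\log_\beta(m\ell)}.$$

*Proof.* By transposition we may take $G$ to be $n\times m$. Put $R=\sqrt{mn\ell}$. Let $B_k$ be the $k\times k$ upper triangular matrix with $1$ on the diagonal and $-\eta$ everywhere above it. With $\mathbf 1$ the vector of ones,
$$\mathbf 1^{\mathsf T}B_k^{-1}=(1,\beta,\dots,\beta^{k-1}),$$
because $\beta^j-\eta\sum_{i<j}\beta^i=1$.

If $m\ell<n$, take $k=\lceil\ell\rceil$ and write $G=\sum_{i<k}\beta^iW_i$ with digit matrices $W_i$ of height at most $\eta$. Then
$$G=[W_0\ \cdots\ W_{k-1}]\,(B_k^{\mathsf T}\otimes I_m)^{-1}(\mathbf 1\otimes I_m),$$
and the dimension is $mk\le2m\ell\le2R$.

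Now suppose $m\ell\ge n$, and put
$$\theta=\min\left\{\sqrt{m\ell/n},\ \tfrac12\log_\beta(m\ell)\right\}.$$
Let $\mu$ be the power of two with $2\beta^\theta\le\mu<4\beta^\theta$, and let $q=\eta^2\mu$. Since $\beta\le2\eta^2$ and $4\eta^2\le\beta^3$, we have $\beta^{1+\theta}\le q\le\beta^{3+\theta}$.

Take $k=\lceil3+\theta\rceil$ and $t=\lceil\ell/(1+\theta)\rceil$, so that $q\le\beta^k$ and $q^t>T$. Expand the entries of $G$ in base $q$, and then their digits in base $\beta$. This gives
$$G=\sum_{i<k}\sum_{j<t}\beta^iq^jW_{ij},\qquad\operatorname{height}(W_{ij})\le\eta.$$

Let $\lambda$ be the least multiple of $\mu$ that is at least $mt$. Let $S$ be $\eta$ times the direct sum of $\lambda/\mu$ copies of Sylvester's symmetric Hadamard matrix of order $\mu$, so that $S^2=qI_\lambda$. Let $J$ be the nilpotent $\lambda\times\lambda$ matrix that shifts coordinates down by $m$ places, and put
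$$K_1=\begin{bmatrix}I&-JS\\-S&I\end{bmatrix}.$$
This matrix has height $\eta$, and the Schur complement of its lower right block is $I-qJ$. Hence $\det K_1=1$, and the upper left block of $K_1^{-1}$ is $\sum_jq^jJ^j$. If $E_1$ consists of the first $m$ columns of $I_{2\lambda}$, the first $t$ blocks of $K_1^{-1}E_1$ are therefore $I_m,qI_m,\dots,q^{t-1}I_m$.

Let $W$ be the block matrix $(W_{ij})$, padded on the right with zero columns to width $2\lambda$. Then $G=FK^{-1}E$ for
$$F=\begin{bmatrix}\mathbf 1^{\mathsf T}\otimes I_n&0\end{bmatrix},\qquad K=\begin{bmatrix}B_k\otimes I_n&-W\\0&K_1\end{bmatrix},\qquad E=\begin{bmatrix}0\\E_1\end{bmatrix}.$$
We have $n\theta\le R$, $m\le n\le R$ and $\mu<4\sqrt{m\ell}\le4R$. So the dimension is
$$nk+2\lambda\le n\theta+4n+2m+2\mu+\frac{2m\ell}{1+\theta}\le15R+\frac{2m\ell}{1+\theta}.$$
The last term is at most $2R$ or at most $4m\ell/(1+\log_\beta(m\ell))$, according to which value $\theta$ takes. ∎

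Theorem 2 shows that any height can be prescribed, and what this costs in dimension.

**Theorem 2 (prescribed height).** *Let $r,s\ge1$, and put*
$$\Phi=rs+r\sqrt{s\ell}+\frac{r\ell}{1+\log_\beta(r\ell)}.$$
*Let $\mathcal P$ be the set of $r\times r$ integer matrix polynomials of grade $s$ and height at most $T$.*

*(a) Every $c\in\mathcal P$ has an integer triple of height at most $\eta$ and dimension at most $26\Phi$.*

*(b) Suppose $a$ and $b$ have integer triples of height at most $\eta$ and dimensions $N_a$ and $N_b$. For all $c,d\in\mathcal P$, the matrix polynomial $adb+c$ has an integer triple of height at most $\eta$ and dimension at most $N_a+N_b+54\Phi$. Its pencil has $L_a$ and $L_b$ as diagonal blocks.*

*(c) For some regular $c\in\mathcal P$, every regular integer pencil of height at most $\eta$ whose determinant is divisible by $\det c$ in $\mathbb Q[z]$ has dimension at least $\Phi/12$.*

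*Proof.* (a) Write $[c_0\ \cdots\ c_s]=FK^{-1}E$ by Lemma 3, with $m=r$ and $n=r(s+1)$. In (4) we then have $\mathcal F=\mathcal F_0+(YF)K^{-1}E$, where $\mathcal F_0$ has height $1$. Lemma 2 gives a triple of dimension at most
$$r(s+1)+17r\sqrt{2s\ell}+\frac{4r\ell}{1+\log_\beta(r\ell)}\le26\Phi .$$

(b) Take triples for $c$ and $d$ from (a). Then $c=[0\ \ I]\widehat L_c^{-1}[0\ \ I]^{\mathsf T}$, and similarly for $d$. So the matrix of Theorem 1 has the form $L_h=L_0+FK^{-1}E$ with $K=\widehat L_c\oplus\widehat L_d$. Here $L_0$ is $L_h$ with $c$ and $d$ set to zero, and the nonzero blocks of $F$ and $E$ are $Y_a$, $X_b$ and identity matrices. Lemma 2 gives a triple of dimension at most $N_a+N_b+52\Phi+3r$. Finally, $3r\le2\Phi$.

(c) Let $N$ be the largest, over all regular $c\in\mathcal P$, of the least dimension of such a pencil. It is finite by (a). Padding with an identity block, we may take every pencil to have dimension exactly $N$.

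Consider $c=(z^s-T)I_r$. Comparing degrees gives $rs\le N$. If $T=1$, then $\Phi\le3rs$ and we are done. So let $T\ge2$, which implies $\log_\beta T\ge\ell/2$.

Since $\det c$ is monic, it divides $\det L$ in $\mathbb Z[z]$, and (2) gives $T^r\le(2\eta\sqrt N)^N$. Thus either $N\ge r\ell$, or
$$\tfrac12r\ell\le N\left(2+\tfrac12\log_\beta(r\ell)\right).$$
In both cases the third term of $\Phi$ is at most $4N$.

For the middle term we count. Let $k=\lceil r/2\rceil$, and let $Q(x)$ be the $(k-1)\times k$ matrix with $x$ on the diagonal and $-1$ on the superdiagonal. For $W=(W_{ij})_{0\le i,j<k}$, consider
$$c=\begin{bmatrix}W&Q(T)^{\mathsf T}\\Q(z^s)&0\end{bmatrix},$$
with a further diagonal entry $1$ when $r$ is even. For $1\le i,j<k$, add $z^{sj}$ times column $j$ to column $0$, and $T^i$ times row $i$ to row $0$. This shows that
$$\det c=\pm\sum_{i,j}T^iW_{ij}(z)z^{sj}.$$
Let the $W_{ij}$ range over polynomials of degree less than $s$ with coefficients in $\{0,\dots,T-1\}$, and then add $z^s$ to $W_{0,k-1}$. Up to sign, we obtain $T^{k^2s}$ different monic determinants of members of $\mathcal P$.

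There are $(2\eta+1)^{2N^2}$ integer pencils of dimension $N$ and height at most $\eta$. Each nonzero determinant has at most $2^N$ monic divisors. Therefore
$$\beta^{\,r^2s\ell/8}\le T^{k^2s}\le2^N(2\eta+1)^{2N^2}\le\beta^{5N^2},$$
so $r\sqrt{s\ell}\le7N$. Adding the three bounds gives $\Phi\le12N$. ∎

From here on we add no dimensions, and we use lattices instead.

**Definition 2.** A lattice of covolume $\nu^n$ in an $n$-dimensional Euclidean space is *$\delta$-round* if its nonzero vectors all have length at least $\delta\nu$.

**Lemma 4.** *Put $\kappa_n=2^{n(n-1)/4}$. A $\delta$-round lattice has a basis of vectors of length at most $\kappa_n\delta^{1-n}\nu$, in which the coordinates of any vector $x$ have absolute value at most $\kappa_n\|x\|/(\delta\nu)$.*

*Proof.* Every lattice has a basis with $\prod_i\|b_i\|\le\kappa_n\nu^n$ [16, Proposition 1.6]. Each factor is at least $\delta\nu$, which bounds the lengths. By Cramer's rule and Hadamard's inequality, the $i$th coordinate of $x$ has absolute value at most $\|x\|\nu^{-n}\prod_{j\ne i}\|b_j\|\le\kappa_n\|x\|/\|b_i\|$. ∎

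Theorem 3 joins two pencils so that their heights are averaged.

**Theorem 3 (balanced gluing).** *For $i=1,2$, let $L_i$ be a regular integer pencil of dimension $n_i$ and height at most $\eta_i$, where $\eta_i\ge1$. Put $N=n_1+n_2$. There is an integer pencil $L$ of dimension $N$ with $\det L=\det L_1\det L_2$ and*
$$\operatorname{height}(L)\le N4^{N-1}\kappa_N\,(\eta_1^{n_1}\eta_2^{n_2})^{1/N}.$$
*If $L_1$ and $L_2$ share no eigenvalue, finite or infinite, then $L$ is strictly equivalent over $\mathbb Q$ to $L_1\oplus L_2$.*

*Proof.* We may assume $\Lambda=\eta_1/\eta_2\ge1$. For a real $n_1\times n_2$ matrix $V$, the lattice
$$\Gamma_V=\left\{\left(\Lambda^{n_2/N}(x_1+Vx_2),\ \Lambda^{-n_1/N}x_2\right):x_1\in\mathbb Z^{n_1},\ x_2\in\mathbb Z^{n_2}\right\}$$
has covolume $1$. We use the Minkowski–Hlawka averaging argument, choosing the entries of $V$ independently and uniformly from $[0,1]$.

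A nonzero vector of $\Gamma_V$ of length less than $1/4$ must have $0<\|x_2\|_\infty<\Lambda^{n_1/N}/4$. There are at most $(3\Lambda^{n_1/N}/4)^{n_2}$ such $x_2$. For each of them, $Vx_2$ is uniformly distributed modulo $\mathbb Z^{n_1}$. It therefore lies within $\Lambda^{-n_2/N}/4$ of $\mathbb Z^{n_1}$, in the maximum norm, with probability $(\Lambda^{-n_2/N}/2)^{n_1}$. So a short vector exists with probability at most $(3/4)^{n_2}2^{-n_1}<1$.

Fix $V$ such that $\Gamma_V$ is $\frac14$-round, and put $\kappa=4^{N-1}\kappa_N$. Collect the vectors $(x_1,x_2)$ belonging to the basis of Lemma 4 as the columns of an integer matrix $G$, with block rows $G_1$ and $G_2$. After a change of sign if necessary, $\det G=1$, and
$$\operatorname{height}(G_1+VG_2)\le\kappa\Lambda^{-n_2/N},\qquad\operatorname{height}(G_2)\le\kappa\Lambda^{n_1/N}.$$

Round every coefficient of the pencil $L_1V$ to a nearest integer, call the result $W$, and put
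$$L=\begin{bmatrix}L_1&W\\0&L_2\end{bmatrix}G=\begin{bmatrix}L_1(G_1+VG_2)+(W-L_1V)G_2\\L_2G_2\end{bmatrix}.$$
The first expression shows that $L$ is an integer pencil with the stated determinant. The second gives the height bound, because $\operatorname{height}(W-L_1V)\le\frac12\le\eta_2$ and
$$\eta_1\Lambda^{-n_2/N}=\eta_2\Lambda^{n_1/N}=(\eta_1^{n_1}\eta_2^{n_2})^{1/N}.$$

Suppose finally that the spectra are disjoint. If $L_1U=U'L_2$ for constant matrices $U,U'$, then $L_1^{-1}U'=UL_2^{-1}$ has no finite pole. It also vanishes at infinity, since one of the two pencils has an invertible leading coefficient. Hence $U=U'=0$.

The map $(U,U')\mapsto L_1U-U'L_2$ is thus injective between rational vector spaces of dimension $2n_1n_2$. So $W=L_1U-U'L_2$ for some rational $U,U'$, and constant block row and column operations remove $W$. ∎

For irreducible polynomials we need round lattices in number fields; the setting is that of [17]. Let $\mathbb K$ be a number field of degree $n\ge2$. Write $\mathcal O$ for its ring of integers, $\Delta$ for the absolute value of its discriminant, $\mathrm{cl}(\mathbb K)$ for its class number, and $\mathrm{Reg}(\mathbb K)$ for its regulator. The Brauer–Siegel theorem for fields of fixed degree [18] gives, for every $\varepsilon>0$,
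$$\mathrm{cl}(\mathbb K)\,\mathrm{Reg}(\mathbb K)\ge\Delta^{1/2-\varepsilon}/C(n,\varepsilon).\tag{5}$$

A *weight* is a family $w=(w_\sigma)$ of positive numbers, indexed by the embeddings $\sigma:\mathbb K\to\mathbb C$, with $w_{\bar\sigma}=w_\sigma$. For a fractional ideal $\mathfrak a$, let $(\mathfrak a,w)$ denote the lattice $\mathfrak a\subset\mathbb K\otimes\mathbb R$ with the norm $\|x\|_w^2=\sum_\sigma w_\sigma^2|\sigma x|^2$. Its covolume is $\sqrt\Delta\,\mathrm{Nm}(\mathfrak a)\prod_\sigma w_\sigma$.

A pencil maps one lattice to another, so two lattices must be round at once.

**Lemma 5.** *For $n\ge2$ and $\varepsilon>0$ there is $C\ge1$ with the following property. Let $\mathbb K$ have degree $n$, and define $\delta$ by $\delta^{-n}=C\Delta^\varepsilon$. For every fractional ideal $\mathfrak j$ and weight $\omega$, there are $\mathfrak a$ and $w$ such that both $(\mathfrak a,w)$ and $(\mathfrak a\mathfrak j,w\omega)$ are $\delta$-round.*

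*Proof.* The pairs with $\mathrm{Nm}(\mathfrak a)\prod_\sigma w_\sigma=1$ form a group. Rescaling $\omega$ does not affect roundness, so we may assume that $(\mathfrak j,\omega)$ belongs to it. Multiplication by a principal pair $(x^{-1}\mathcal O,(|\sigma x|)_\sigma)$, for $x\in\mathbb K^*$, replaces a lattice by an isometric one. Roundness is therefore a property of the class in the quotient by the principal pairs. This quotient is the Arakelov class group.

Let $k$ be the number of archimedean places $v$, and put $y_v=\sum_{\sigma\in v}\log w_\sigma$. Use counting measure on the ideals and Lebesgue measure in $k-1$ of the $y_v$. This measure is translation invariant. By the definition of the regulator, the quotient consists of $\mathrm{cl}(\mathbb K)$ tori, each of measure $\mathrm{Reg}(\mathbb K)$.

Suppose $(\mathfrak a,w)$ is not $\delta$-round. Then some nonzero $x\in\mathfrak a$ has $\|x\|_w<B$, where $B=\delta\Delta^{1/(2n)}$. The ideal $\mathfrak b=x\mathfrak a^{-1}$ is integral, and the class contains $(\mathfrak b^{-1},w')$, where
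$$w'_\sigma=w_\sigma|\sigma x|\le B,\qquad\prod_\sigma w'_\sigma=\mathrm{Nm}(\mathfrak b).$$
The $k$ numbers $\sum_{\sigma\in v}\log(B/w'_\sigma)$ are nonnegative, and their sum is $\tau=\log(B^n/\mathrm{Nm}(\mathfrak b))$. For a given $\mathfrak b$, the possible $w'$ thus lie in a simplex of measure
$$\tau^{k-1}/(k-1)!\le e^\tau=B^n/\mathrm{Nm}(\mathfrak b).$$

The number of integral ideals of norm $m$ is at most the number of ordered factorizations of $m$ into $n$ positive integers. Since $B^n\le\Delta$, the classes that are not $\delta$-round have measure at most
$$B^n\sum_{\mathrm{Nm}(\mathfrak b)\le\Delta}\frac1{\mathrm{Nm}(\mathfrak b)}\le C^{-1}\Delta^{1/2-\varepsilon}(1+\log\Delta)^n.$$
By (5), applied with $\varepsilon/2$, this is less than half the total measure once $C$ is large enough in terms of $n$ and $\varepsilon$. These classes and their translates by $(\mathfrak j,\omega)^{-1}$ then fail to cover the group. Any class outside both sets has the required property. ∎

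**Theorem 4 (irreducible case).** *Let $f\in\mathbb Z[z]$ be primitive and irreducible, of degree $n\ge1$, and let $\varepsilon>0$.*

*(a) There is an $n\times n$ integer pencil $zD-A$ with determinant $\pm f$ and height at most $C(n,\varepsilon)\mathcal M(f)^{1/n+\varepsilon}$.*

*(b) If $f$ is monic and $\rho$ is the largest modulus of its roots, then $f$ is the characteristic polynomial of an integer matrix of height at most $C(n,\varepsilon)\rho^{1+\varepsilon}$.*

*Proof.* Both claims are immediate for $n=1$. Otherwise let $\alpha$ be a root of $f$, let $f_n$ be its leading coefficient, and put $\mathbb K=\mathbb Q(\alpha)$. The algebraic integer $f_n\alpha$ generates $\mathbb K$, and its conjugates have modulus at most $\mathcal M(f)$. Hence
$$\Delta\le(2\mathcal M(f))^{n(n-1)}.\tag{6}$$

(a) Take $\mathfrak j=\mathcal O+\alpha\mathcal O$ and $\omega_\sigma=1/\max(1,|\sigma\alpha|)$. Gauss's lemma gives $\mathrm{Nm}(\mathfrak j)=1/|f_n|$; this is the nonarchimedean part of the relation between Weil height and Mahler measure [19, Section 1.6]. Therefore $\mathrm{Nm}(\mathfrak j)\prod_\sigma\omega_\sigma=1/\mathcal M(f)$.

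Choose $\mathfrak a$ and $w$ by Lemma 5. If $(\mathfrak a,w)$ and $(\mathfrak a\mathfrak j,w\omega)$ have covolumes $\nu^n$ and $(\nu')^n$, then $\nu/\nu'=\mathcal M(f)^{1/n}$. Give each lattice a basis as in Lemma 4.

Both $x\mapsto x$ and $x\mapsto\alpha x$ map $\mathfrak a$ into $\mathfrak a\mathfrak j$. Let $D$ and $A$ be their integer matrices. Then $|\det D|=[\mathfrak a\mathfrak j:\mathfrak a]=|f_n|$, and $D^{-1}A$ describes multiplication by $\alpha$ on $\mathbb K$. Thus $\det(zD-A)=\pm f$.

By the choice of $\omega$, both $\|x\|_{w\omega}$ and $\|\alpha x\|_{w\omega}$ are at most $\|x\|_w$. Lemma 4 therefore bounds every entry of $D$ and $A$ by
$$\kappa_n\delta^{1-n}\nu\cdot\frac{\kappa_n}{\delta\nu'}=\kappa_n^2\,C\Delta^\varepsilon\,\mathcal M(f)^{1/n}.$$
Now use (6), and replace $\varepsilon$ by $\varepsilon/n^2$.

(b) Choose one $\delta$-round lattice $(\mathfrak a,w)$ by Lemma 5. Multiplication by $\alpha$ maps $\mathfrak a$ into itself, and $\|\alpha x\|_w\le\rho\|x\|_w$. In the basis of Lemma 4, its matrix has height at most $\kappa_n^2C\Delta^\varepsilon\rho$. Use (6) and $\mathcal M(f)\le\rho^n$, and replace $\varepsilon$ by $\varepsilon/n^3$. ∎

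Theorems 3 and 4 combine to give the main result. No assumption is made on irreducibility, on multiplicities, or on the leading coefficient.

**Theorem 5 (nearly minimal height).** *For $N\ge1$ and $\varepsilon>0$ there is a constant $C(N,\varepsilon)$ with the following properties.*

*(a) Let $L_0$ be a regular rational pencil of dimension $N$, and let $p\in\mathbb Z[z]$ be a nonzero constant multiple of $\det L_0$. Then $L_0$ is strictly equivalent over $\mathbb Q$ to an integer pencil $L$ with $\det L=p$ and height at most $C(N,\varepsilon)\mathcal M(p)^{1/N+\varepsilon}$.*

*(b) Let $h\in\mathbb Z[z]^{r\times r}$ be regular, of grade $g\ge1$, with $rg=N$. Then $h$ has an integer strong linearization $L$ of dimension $N$ that satisfies (1) for rational matrices $X,Y$, and*
$$\frac{\mathcal M(\det h)^{1/N}}{2\sqrt N}\le\operatorname{height}(L)\le C(N,\varepsilon)\,\mathcal M(\det h)^{1/N+\varepsilon}.$$
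*The lower bound holds for every pencil of dimension $N$ with determinant $\det h$.*

*Proof.* In this proof $C$ depends only on $N$ and $\varepsilon$, and may change from line to line.

(a) We use Weierstrass's theorem: two regular rational pencils of the same dimension are strictly equivalent over $\mathbb Q$ exactly when they have the same finite and infinite elementary divisors [20, Chapter XII]. Let $J_e$ be the nilpotent Jordan block of order $e$.

Write each finite elementary divisor of $L_0$ as $f^e$, with $f\in\mathbb Z[z]$ primitive and irreducible. Take $zD-A$ from Theorem 4(a), and form
$$I_e\otimes(zD-A)-J_e\otimes D.\tag{7}$$
This pencil has the same height as $zD-A$, and its determinant is $\pm f^e$. The matrix $D$ is invertible, and $D^{-1}A$ has distinct eigenvalues. So (7) has exactly one Jordan block, of order $e$, at each root of $f$, and its only elementary divisor is $f^e$. For an infinite elementary divisor of degree $e$, take $I_e-zJ_e$, which has height $1$ and determinant $1$.

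Form the direct sum of the blocks belonging to each $f$, and the direct sum of the infinite blocks, if there are any. We obtain pencils $L_1,\dots,L_k$ with pairwise disjoint spectra, where $k\le N$. Their dimensions $n_i$ sum to $N$, and their heights $\eta_i\ge1$ satisfy
$$\eta_i^{n_i}\le C\,\mathcal M(\det L_i)^{1+N\varepsilon}.$$

Join these pencils one at a time by Theorem 3. The result $L'$ is strictly equivalent to their direct sum, and hence to $L_0$. Because $\mathcal M$ is multiplicative,
$$\operatorname{height}(L')^N\le C\prod_i\eta_i^{n_i}\le C\,\mathcal M(\det L')^{1+N\varepsilon}.$$

The polynomial $\det L'$ is primitive by Gauss's lemma, so $p=\gamma\det L'$ for a nonzero integer $\gamma$. Let $q=\lfloor|\gamma|^{1/N}\rfloor+1$, and write $\gamma=\sum_{j<N}\gamma_jq^j$ with $|\gamma_j|<q$. In (4), take $r=1$, $s=N-1$, $z=q$ and $c_j=\gamma_j$. This is an integer matrix $G$ with determinant $\gamma$ and height at most $2|\gamma|^{1/N}$. Then $L=L'G$ has determinant $p$, and
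$$\operatorname{height}(L)\le C|\gamma|^{1/N}\mathcal M(\det L')^{1/N+\varepsilon}\le C\,\mathcal M(p)^{1/N+\varepsilon}.$$

(b) Write $h=\sum_jh_jz^j$. In (4), take $s=g-1$, $c_j=h_j$ for $j<g-1$, and $c_{g-1}=h_{g-1}+zh_g$. This gives a triple $(X_0,L_0,Y_0)$ for $h$. Its pencil is the Frobenius companion pencil, which is a strong linearization (see [6, Section 2]).

Apply (a) with $p=\det h$ to obtain $L=UL_0V$, with $U$ and $V$ rational and invertible. Strict equivalence preserves strong linearizations, and (1) holds with $X=X_0V$ and $Y=UY_0$. The lower bound is (2). ∎

## 4. Implications

First we drop the normalization of the determinant, and compare with all integer linearizations of the same dimension.

**Corollary 1.** *Let $h\in\mathbb Z[z]^{r\times r}$ be regular, of grade $g\ge1$. Put $N=rg$, and let $f$ be the primitive part of $\det h$. The least height of an integer linearization of dimension $N$ lies between $\mathcal M(f)^{1/N}/(2\sqrt N)$ and $C(N,\varepsilon)\mathcal M(f)^{1/N+\varepsilon}$. The same bounds hold if the linearization must be strong.*

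*Proof.* The determinant of any integer linearization is a nonzero integer multiple of $f$, so (2) gives the lower bound. For the upper bound, apply Theorem 5(a) to the Frobenius pencil with $p=f$. ∎

The Frobenius pencil contains the coefficients of $h$, so its height is at least that of $h$. A $g$th root of that height is almost enough.

**Corollary 2.** *Every regular $h\in\mathbb Z[z]^{r\times r}$ of grade $g\ge1$ and height at most $T$ has an integer strong linearization of dimension $rg$ that satisfies (1) and has height at most $C(r,g,\varepsilon)T^{1/g+\varepsilon}$. The exponent $1/g$ cannot be lowered.*

*Proof.* Hadamard's inequality gives $\mathcal M(\det h)\le((g+1)T\sqrt r)^r$. Apply Theorem 5(b) with $\varepsilon/r$. For $h=(z^g-T)I_r$ we have $\mathcal M(\det h)=T^r$, so (2) gives the last claim. ∎

**Remark 1.** To compare with [1, Theorem 5], fix integer $a$ and $b$ of degrees $s$ and $t$, together with their triples, and fix an integer matrix $d_0$. Let $c_0$ be an integer matrix of height $T\ge1$ such that $h=za d_0b+c_0$ is regular. By (3), $c_0=u_a(0)(Y_ac_0X_b)v_b(0)$, so the glued pencil has height at least a fixed positive multiple of $T$. Corollary 2 gives height $O(T^{1/(s+t+1)+\varepsilon})$ in the dimension $r(s+t+1)$ used in [1]. This exponent is best possible for $c_0=TI$, since then $\mathcal M(\det h)\ge|\det h(0)|=T^r$.

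If the pencil must have the form $zI-A$, the spectral radius takes the place of $\mathcal M^{1/N}$.

**Corollary 3.** *Let $h\in\mathbb Z[z]^{r\times r}$ be monic, of degree $g\ge1$. Put $N=rg$, and let $\rho$ be the largest modulus of an eigenvalue. The least height of an integer matrix $A$ such that $zI-A$ linearizes $h$ lies between $\rho/N$ and $C(N,\varepsilon)\max(1,\rho)^{1+\varepsilon}$.*

*Proof.* Such a matrix has dimension $N$, and its spectral radius is at most $N$ times its height. For the upper bound, take one block $I_e\otimes A_f+J_e\otimes I$ for each elementary divisor $f^e$ of $h$, with $A_f$ from Theorem 4(b), and form the direct sum. ∎

For $r=1$ this answers [3, Question 5] in every fixed degree, up to the constant and the $\varepsilon$.

## 5. A Matrix Polynomial Example

Let $a=b=\operatorname{diag}(z,1)$, each with the triple $(I,a,I)$. Let $d_0=I$ and $c_0=\operatorname{diag}(-1289,1)$. Then
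$$h=za d_0b+c_0=\operatorname{diag}(z^3-1289,\ z+1).$$
With grade $3$, this matrix polynomial has one infinite elementary divisor, of degree $2$.

The glued pencil has dimension $6$ and height $1289$. Its leading coefficient is $\operatorname{diag}(1,0,1,1,1,0)$, so it has two infinite elementary divisors and is not strong. With $A_0$ from Section 2, the pencil
$$(zI-A_0)\oplus[\,z+1\,]\oplus\begin{bmatrix}1&-z\\0&1\end{bmatrix}$$
has the same dimension and determinant. It has the finite and infinite elementary divisors of $h$, so it is strong, and its height is $13$.

## 6. Concluding Remarks

In a fixed dimension, Hadamard's inequality determines the exponent of the minimal height for every regular integer matrix polynomial. For a prescribed height, Theorem 2 determines the worst-case dimension up to an absolute constant.

The $\varepsilon$ and the ineffective constant in Theorem 5 both enter through Lemma 5. We have not removed the $\varepsilon$, bounded the dependence on $N$, or given an efficient algorithm for finding the pencil. The heights of the rational matrices $X$ and $Y$ in that theorem are not controlled.

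We make no claim about numerical stability. In particular, Theorem 2 adds eigenvalues at infinity, and it works by using blocks whose inverses are very large.
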